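\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algo}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand\labelenumi{(\roman{enumi})}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\title{Lower Bounds for Forward-Flatness:\\
Evaluations, Derivatives, and Feedback Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual geometric test for forward-flatness differs from the test for
static feedback linearizability by one operation, the invariant extension
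of a codistribution. We determine the worst-case cost of this difference
for discrete-time systems with $n$ states and $m$ independent inputs,
$n>m\geq2$, under the constant-rank assumptions of the test.
First, we give a polynomial system that is not forward-flat, although on
any set of fewer than $m^{n-m}$ points of a fixed neighborhood of the
equilibrium it has the same values and Jacobian matrices as a system that
is forward-flat on this neighborhood. Conversely, $6m^{n-m}$ points always
suffice to refute forward-flatness, and $n-m+1$ points suffice to refute
static feedback linearizability.
Second, forward-flatness is determined by the derivatives at the
equilibrium up to order $(m-1)(n-m)+2$, and in general by no lower order.
Third, every forward-flat system has a linearizing dynamic feedback of
dimension at most $(m-1)(n-m)$. For an explicit quadratic system, no smooth
time-invariant linearizing feedback that is invertible at the equilibrium
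has smaller dimension, whether it is endogenous or not.
\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon
\cite{FLMR} on continuous-time systems. It means that the trajectories of
a system are freely parameterized by an output, which makes motion planning
and tracking control much easier. In discrete time, the output and the
parameterization may involve both past and future values \cite{DKS}. If no
past values are needed, the system is called forward-flat. This class
contains the static feedback linearizable systems \cite{Grizzle}, and it is
closely connected with dynamic feedback linearization \cite{AKM,AM}.

Forward-flatness can be decided by a finite geometric procedure. Kolar,
Sch\"oberl and Diwold reduced it to repeated system decompositions
\cite{KSD} and then to a sequence of distributions \cite{KDS}, see also
\cite{SL}. Kolar, Schrotshamer and Sch\"oberl \cite{KSS} gave a test with
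codistributions, whose duality to \cite{KDS} is proven in \cite{Dual}.
Counterparts for backward-flatness have followed \cite{Back1,Back2}. An
attractive feature of the test in \cite{KSS} is that it needs only one
operation beyond those for static feedback linearizability: in each round,
a codistribution is extended by Lie derivatives until it is invariant.
However, the result of one round is differentiated again in the next. This
raises the question whether a better test could manage with derivatives of
low order, or with the system map and its Jacobian matrix at a moderate
number of points. The latter is also of interest for data-based methods
such as \cite{Alsalti}, where flatness is assumed for a system whose
equations are unknown. To our knowledge, no lower bounds for these
questions have been published.

The present paper shows that neither improvement is possible. We work
throughout with $n>m\geq2$ and under the constant-rank assumptions of
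\cite{KSS}, which are spelled out in Definition~\ref{def:regular}. To refute
forward-flatness from values and Jacobian matrices, the worst case requires
between $m^{n-m}$ and $6m^{n-m}$ points (Theorem~\ref{thm:points}). The
lower bound is exponential already for two inputs, remains so for
derivatives of any fixed order, and uses no hypothesis from complexity
theory. If only derivatives at the equilibrium are used, then the exact
order required is $(m-1)(n-m)+2$ (Theorem~\ref{thm:order}). For static
feedback linearizability, $n-m+1$ points or derivatives of order two are
enough (Proposition~\ref{prop:static}).

We also show that the linearizing feedback obtained from the test cannot be
improved in the worst case. Exact linearization with respect to a given flat
output is studied in \cite{DKS,KDGS,Multi}, and in \cite{Back2} the number
of shifts of a backward-flat output is bounded by the length of the
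corresponding sequence. Here we minimize over all smooth time-invariant
feedbacks that are invertible at the equilibrium, including exogenous ones.
The largest dimension that a forward-flat system can require is exactly
$(m-1)(n-m)$ (Theorem~\ref{thm:feedback}). All three upper bounds come from
counting the 1-forms that the test of \cite{KSS} adds. The lower bound on
the number of points adapts the lex game of Felszeghy, R\'ath and R\'onyai
\cite{FRR}.

Sections \ref{sec:notation} and \ref{sec:test} fix the notation and recall
the dual test. Section \ref{sec:products} develops the interpolation tool.
The bounds for tests are proven in Section \ref{sec:bounds}, and the bound
for feedback in Section \ref{sec:feedback}. Section \ref{sec:example}
contains an example.

\section{Notation and Preliminaries}\label{sec:notation}

All maps are smooth. Components carry lower indices, since upper indices
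are needed for powers. Two maps \emph{agree to order $s$} at a point if
their values and their partial derivatives up to order $s$ coincide there.
We write $O(t)$ for a function whose Taylor series at the origin has no
terms of degree less than $t$.

For a codistribution $P$, the subspace at a point $p$ is denoted by $P(p)$
and the annihilator by $P^{\perp}$. We call $P$ invariant with respect to a
distribution if it is closed under Lie derivatives along the vector fields
of that distribution. Inclusions $\subset$ need not be strict. The integers
$n>m\geq2$ are fixed, and we abbreviate
\[
l=n-m\geq1 .
\]

\section{Discrete-time Systems and the Dual Test}\label{sec:test}

We study systems
\begin{equation}\label{eq:sys}
x^{+}=f(x,u),\qquad \rank(\partial_{(x,u)}f)=n,\qquad
\rank(\partial_{u}f)=m,
\end{equation}
with $x\in\R^{n}$, $u\in\R^{m}$, and an equilibrium at the origin. The
forward-shift $\delta$ replaces $x$ by $f(x,u)$ and each input value
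$u_{[t]}$ by $u_{[t+1]}$, where $u_{[0]}=u$. The system is
\emph{forward-flat} if there are $m$ functions
$y=\varphi(x,u,\ldots,u_{[q]})$ such that, near the equilibrium,
\begin{equation}\label{eq:param}
x=F_{x}(y_{[0,R-1]}),\qquad u=F_{u}(y_{[0,R]}) .
\end{equation}
Here $R=(r_{1},\ldots,r_{m})$, and $y_{[0,R]}$ lists the shifts
$\delta^{t}y_{j}$ with $0\leq t\leq r_{j}$. We put
$\#R=r_{1}+\dots+r_{m}$. The test of \cite{KSS} computes the following
sequence.

\begin{algo}[\cite{KSS}]\label{alg}
Put $P_{1}=\spn\{\dd x\}$. For $k=1,2,\ldots$:
\begin{enumerate}
\item[1.] Form $Q_{k}=P_{k}\cap\spn\{\dd f\}$.
\item[2.] Let $Q_{k}^{(j)}$ be spanned by $Q_{k}$ and its Lie derivatives up
to order $j$ along $\spn\{\dd f\}^{\perp}$. Let $P_{k+1}^{+}$ be the
invariant codistribution at which $Q_{k}^{(0)}\subset Q_{k}^{(1)}\subset\ldots$
becomes stationary.
\item[3.] Let $P_{k+1}$ be the backward-shift of $P_{k+1}^{+}$, i.e., the
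codistribution on the state space whose pullback by $f$ is $P_{k+1}^{+}$.
\end{enumerate}
\end{algo}

It is assumed in \cite{KSS} that all codistributions involved have locally
constant dimension. As we will compare systems at several points, we also
keep track of the domain.

\begin{defn}\label{def:regular}
Let $\V\subset\R^{n+m}$ be a connected open neighborhood of the origin. The
system \eqref{eq:sys} is \emph{regular on $\V$} if its rank conditions hold
on $\V$ and Algorithm \ref{alg} can be carried out on $\V$ with all $P_{k}$
and $Q_{k}^{(j)}$ of constant dimension. The $P_{k}$ are required to be
defined on an open set that contains $x$ and $f(x,u)$ for all $(x,u)\in\V$.
The system is \emph{regular} if it is regular on some $\V$. It is
\emph{forward-flat on $\V$} if it is regular on $\V$ and forward-flat.
\end{defn}

\begin{thm}\label{thm:known}
For a regular system, the following holds.
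\begin{enumerate}
\item Near the origin, $P_{k+1}\subset P_{k}$ for all $k$. The system is
forward-flat if and only if $P_{k}=0$ for some $k$ \cite{KSS}.
\item The system is static feedback linearizable if and only if it is
forward-flat and $P_{k+1}^{+}=Q_{k}$ for all $k$. This is the criterion of
\cite{Grizzle}, stated in \cite[Theorem~8]{KDS}, in the dual form provided
by \cite{Dual}.
\end{enumerate}
\end{thm}

We represent a 1-form $\omega\,\dd x$ of $P_{k}$ by the row vector $\omega$,
and a 1-form $\lambda\,\dd f$ of $Q_{k}^{(j)}$ by the row vector $\lambda$.
At each point $p=(x,u)$ of $\V$ we then have
\begin{equation}\label{eq:pointwise}
Q_{k}(p)=\{\lambda:\ \lambda\,\partial_{u}f(p)=0,\
\lambda\,\partial_{x}f(p)\in P_{k}(x)\},\qquad
Q_{k}(p)\subset P_{k+1}(f(p)).
\end{equation}
Following \cite{KSS}, we complete $\theta=f(x,u)$ by $m$ functions $\xi$ to
local \emph{adapted coordinates}. If $\lambda(\theta,\xi)$ runs through a
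basis of $Q_{k}$, then $Q_{k}^{(j)}$ is spanned by the derivatives
$\partial_{\xi}^{\alpha}\lambda$ with $|\alpha|\leq j$.

The upper bounds depend on the integers
\[
n_{k}=\dim(P_{k}),\qquad q_{k}=\dim(Q_{k}),\qquad e_{k}=n_{k+1}-q_{k}.
\]
Thus $e_{k}$ is the number of 1-forms added in Step 2. Since the dimension
of $Q_{k}^{(j)}$ grows strictly until it becomes stationary,
$P_{k+1}^{+}=Q_{k}^{(e_{k})}$.

\begin{lem}\label{lem:count}
Consider a regular system.
\begin{enumerate}
\item If it is forward-flat, then $q_{k+1}\leq l-k$ for $0\leq k\leq l$, and
$\sum_{k}e_{k}\leq(m-1)l$.
\item If it is not forward-flat, then there is $K\in\{1,\ldots,l\}$ with
$q_{K+1}>l-K$ and $e_{1}+\dots+e_{K}\leq(m-1)K+1$.
\end{enumerate}
\end{lem}

\begin{proof}
The sequence $q_{k}$ is nonincreasing and starts with $q_{1}=l$. If
$q_{k+1}=q_{k}$, then $Q_{k+1}=Q_{k}$, and all later rounds repeat round
$k$. By Theorem \ref{thm:known}, the system is forward-flat if and only if
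$q_{k}$ reaches zero. Since $\spn\{\dd f\}$ has codimension $m$, we have
$q_{k+1}\geq n_{k+1}-m$, that is,
\begin{equation}\label{eq:ek}
e_{k}\leq m-(q_{k}-q_{k+1}).
\end{equation}
In case (i), $q_{k}$ decreases strictly until it is zero. Hence
$e_{k}\leq m-1$ for the at most $l$ indices with $q_{k}>0$, and $e_{k}=0$
for all others. In case (ii) we have $q_{l+1}>0$, so there is a smallest
$K\in\{1,\ldots,l\}$ with $q_{K+1}>l-K$. Then $q_{K+1}\leq q_{K}\leq l-K+1$,
and summing \eqref{eq:ek} gives
$e_{1}+\dots+e_{K}\leq mK-l+q_{K+1}\leq(m-1)K+1$.
\end{proof}

The Lie derivatives in Step 2 can be replaced by evaluations at several
predecessors of a state.

\begin{lem}\label{lem:fibre}
Let the system be regular on $\V$, let $\W\subset\V$ be open, and let
$\theta\in f(\W)$. Then there are points
$p_{0},\ldots,p_{e_{k}}\in\W\cap f^{-1}(\theta)$ with
$P_{k+1}(\theta)=Q_{k}(p_{0})+\dots+Q_{k}(p_{e_{k}})$.
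\end{lem}

\begin{proof}
Let $E$ be the sum of the spaces $Q_{k}(p)$ over all
$p\in\W\cap f^{-1}(\theta)$. By \eqref{eq:pointwise},
$E\subset P_{k+1}(\theta)$. In adapted coordinates around one of these
points, the maps $\xi\mapsto\lambda(\theta,\xi)$ take values in $E$, and so
do their derivatives. Hence $E=P_{k+1}(\theta)$. Starting with one summand,
which has dimension $q_{k}$, at most $e_{k}$ further summands are needed to
reach the dimension $n_{k+1}$.
\end{proof}

\section{Interpolation with Triangular Products}\label{sec:products}

This section concerns polynomials in $v=(v_{1},\ldots,v_{l+1})$. For a
polynomial $a(v_{1},\ldots,v_{l})$ we write
$\delta a=a(v_{2},\ldots,v_{l+1})$. Let $0<\varepsilon\leq1$ and
$\mathcal{C}=(-\varepsilon,\varepsilon)^{l+1}$.

\begin{defn}
A \emph{triangular product} is a polynomial
\begin{equation}\label{eq:chi}
\chi=(v_{l+1}-\rho)\Bigl(v_{l}+\sum_{i=1}^{m-1}\rho_{l,i}\Bigr)
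\prod_{k=1}^{l}\prod_{i=1}^{m-1}(v_{k}-\rho_{k,i}),
\end{equation}
where $\rho$ is a constant with $|\rho|<\varepsilon$, and each $\rho_{k,i}$
is a polynomial in $v_{k+1},\ldots,v_{l+1}$ with $|\rho_{k,i}|<\varepsilon$
on $\mathcal{C}$.
\end{defn}

One may regard $\rho_{k,i}$ as a guess for the coordinate $v_{k}$ of an
unknown point, made after its later coordinates have been revealed. This
correspondence between guessing strategies and vanishing polynomials is the
lex game of \cite{FRR}. We need several correct guesses for each point, and
obtain them with exponential weights in the manner of \cite{ES}.

\begin{lem}\label{lem:interpolation}
Consider $N$ points of $\mathcal{C}$, not necessarily distinct, and integers
$s_{1},\ldots,s_{N}\geq0$ with
\[
2^{s_{1}}+\dots+2^{s_{N}}<2m^{l}.
\]
Then some triangular product agrees with zero to order $s_{\nu}$ at the
$\nu$-th point, for all $\nu$.
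\end{lem}

\begin{proof}
It suffices that at least $s_{\nu}+1$ factors of \eqref{eq:chi} vanish at
the $\nu$-th point. We disregard the second factor and prescribe the values
of the guesses at the given points in the order $k=l+1,l,\ldots,1$. At stage
$k$ there are $b$ guesses, where $b=1$ for $k=l+1$ and $b=m-1$ otherwise.

If $c$ of the factors treated so far vanish at the $\nu$-th point, give it
the weight $2^{s_{\nu}-c}$ for $c\leq s_{\nu}$, and the weight $0$ for
$c>s_{\nu}$. Before stage $k$, group the points into classes with equal
$(v_{k+1},\ldots,v_{l+1})$. Initially there is a single class. The guesses
of stage $k$ can be prescribed separately on each class.

Consider a class of total weight $W>0$, and let $W_{t}$ be the weight of its
subclass with $v_{k}=t$. For each $t$ with $W_{t}>0$, assign the value $t$
to
\[
c_{t}=\lceil(b+1)W_{t}/W\rceil-1
\]
of the guesses. This is possible, since $c_{t}<(b+1)W_{t}/W$ implies
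$\sum_{t}c_{t}\leq b$. All unassigned guesses get the value zero. Afterwards,
the weight of the subclass is at most
\[
2^{-c_{t}}W_{t}\leq\frac{W_{t}}{c_{t}+1}\leq\frac{W}{b+1}.
\]
The subclasses are the classes of the next stage. The product of the numbers
$b+1$ over all stages is $2m^{l}$, so at the end every subclass has weight
less than one. Since the weights are integers, they are all zero.

For each $\rho_{k,i}$ we have prescribed finitely many values in
$(-\varepsilon,\varepsilon)$. Extend them to a continuous function on the
closed cube with maximum modulus less than $\varepsilon$. A sufficiently
close polynomial approximation, corrected by Lagrange interpolation of its
errors at the given points, takes the prescribed values and satisfies the
required bound.
\end{proof}

The second property of triangular products is that they telescope under
shifts.

\begin{lem}\label{lem:telescope}
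For every triangular product there are polynomials $a_{0},\ldots,a_{m-1}$
in $v_{1},\ldots,v_{l}$ such that
\begin{equation}\label{eq:telescope}
\chi=v_{1}^{m}(v_{2}-\rho)+\sum_{j=0}^{m-1}v_{1}^{j}\,\delta a_{j}-a_{m-1}.
\end{equation}
Moreover, $|\delta a_{j}|\leq c_{0}\varepsilon$ on $\mathcal{C}$, where
$c_{0}$ depends only on $n$ and $m$.
\end{lem}

\begin{proof}
For $k=1,\ldots,l$, delete from \eqref{eq:chi} the factors
$v_{k'}-\rho_{k',i}$ with $k'<k$, and rename $v_{k},\ldots,v_{l+1}$ as
$v_{1},\ldots,v_{l+2-k}$. Call the result $h_{k}$. Then $h_{1}=\chi$, and
$h_{2},\ldots,h_{l}$ depend only on $v_{1},\ldots,v_{l}$. Expansion in
powers of $v_{1}$ gives
\begin{align*}
h_{k}&=v_{1}^{m-1}\,\delta h_{k+1}+\sum_{j=0}^{m-2}v_{1}^{j}\,\delta a_{k,j},
\qquad k<l,\\
h_{l}&=v_{1}^{m}(v_{2}-\rho)+\sum_{j=0}^{m-2}v_{1}^{j}\,\delta a_{l,j},
\end{align*}
with polynomials $a_{k,j}$ in $v_{1},\ldots,v_{l}$. In $h_{l}$ the power
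$v_{1}^{m-1}$ is missing, because the second factor of \eqref{eq:chi} makes
the $m$ roots sum to zero. Adding these $l$ equations yields
\eqref{eq:telescope} with $a_{m-1}=h_{2}+\dots+h_{l}$ and
$a_{j}=\sum_{k}a_{k,j}$ for $j\leq m-2$.

Each $\delta a_{j}$ is a signed sum of nonempty products of variables, of
$\rho$, and of polynomials $\rho_{k,i}$ in renamed variables. The number of
products is bounded in terms of $n$ and $m$, and on $\mathcal{C}$ every
factor has modulus less than $\varepsilon\leq1$.
\end{proof}

\section{Bounds for Forward-flatness Tests}\label{sec:bounds}

We first construct a system that is not forward-flat together with many
forward-flat modifications of it. The bounds on the number of points and on
the order of the derivatives are then derived in turn.

\subsection{A System and Its Forward-flat Modifications}

Take the state $(w,z_{1},\ldots,z_{m-1},v_{1},\ldots,v_{l})$ and the input
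$(u_{1},\ldots,u_{m-1},v_{l+1})$. For a polynomial $\phi(v)$, let
$\Sigma(\phi)$ be the system
\begin{equation}\label{eq:family}
\begin{aligned}
w^{+}&=v_{1}-z_{m-1}+\sum_{j=1}^{m-1}v_{1}^{j}u_{j}+\phi(v),\\
z_{j}^{+}&=u_{j},\qquad j=1,\ldots,m-1,\\
v_{k}^{+}&=v_{k+1},\qquad k=1,\ldots,l.
\end{aligned}
\end{equation}
The rank conditions in \eqref{eq:sys} hold everywhere, and the origin is an
equilibrium if $\phi(0)=0$.

\begin{prop}\label{prop:family}
There is $\varepsilon_{0}>0$, depending only on $n$ and $m$, such that the
following holds for $0<\varepsilon\leq\varepsilon_{0}$ and
$\V=(-\varepsilon,\varepsilon)^{n+m}$.
\begin{enumerate}
\item The system $\Sigma_{*}=\Sigma(v_{1}^{m}v_{2})$ is regular on
$\R^{n+m}$ and is not forward-flat.
\item For every triangular product $\chi$ with $\chi(0)=0$, the system
$\Sigma(v_{1}^{m}v_{2}-\chi)$ is forward-flat on $\V$.
\end{enumerate}
\end{prop}

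\begin{proof}
We first apply Algorithm \ref{alg} to $\phi=v_{1}^{m}(\kappa v_{2}+\rho)$
with $\kappa\in\{0,1\}$ and $\rho\in\R$. The functions
$\theta=(w^{+},z^{+},v_{1}^{+},\ldots,v_{l}^{+})$ and
$\xi=(w,z_{1},\ldots,z_{m-2},v_{1})$ are global adapted coordinates. Put
\begin{equation}\label{eq:omega}
\omega=\dd w^{+}-\sum_{j=1}^{m-1}v_{1}^{j}\,\dd z_{j}^{+}
-\kappa v_{1}^{m}\,\dd v_{1}^{+}=\sigma\,\dd v_{1}-\dd z_{m-1},
\end{equation}
where
\[
\sigma=1+\sum_{j=1}^{m-1}jv_{1}^{j-1}u_{j}+mv_{1}^{m-1}(\kappa v_{2}+\rho).
\]
Then $\spn\{\dd f\}$ has the basis $\omega$,
$\dd u_{1},\ldots,\dd u_{m-1}$, $\dd v_{2},\ldots,\dd v_{l+1}$. Suppose that
for some $k\leq l$ we have
\begin{equation}\label{eq:Pk}
P_{k}=\spn\{\dd w,\dd z,\dd v_{1},\ldots,\dd v_{l+1-k}\},
\end{equation}
as is the case for $k=1$. Since $\omega\in P_{k}$, Step 1 gives
\begin{equation}\label{eq:Qk}
Q_{k}=\spn\{\omega,\dd v_{1}^{+},\ldots,\dd v_{l-k}^{+}\}.
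\end{equation}
Among the coordinates $\xi$, only $v_{1}$ occurs in the first expression in
\eqref{eq:omega}. For $1\leq j\leq m-1$, the $j$-th derivative of $\omega$
with respect to $v_{1}$ is $-j!\,\dd z_{j}^{+}$ plus a combination of
$\dd z_{j+1}^{+},\ldots,\dd z_{m-1}^{+}$ and $\kappa\,\dd v_{1}^{+}$. The
$m$-th derivative is $-\kappa\,m!\,\dd v_{1}^{+}$, and the higher ones
vanish. Hence all $Q_{k}^{(j)}$ have constant dimension, and
\[
P_{k+1}=\spn\{\dd w,\dd z,\dd v_{1},\ldots,\dd v_{l-k}\}
+\spn\{\kappa\,\dd v_{1}\}.
\]
This proves \eqref{eq:Pk} for all $k\leq l$. For $\kappa=1$ we obtain
$P_{l+1}=P_{l}\neq0$, which proves (i). For $\kappa=0$ we obtain
$P_{l+1}=\spn\{\dd w,\dd z\}$, and by \eqref{eq:omega} we have $Q_{l+1}=0$
wherever $\sigma\neq0$.

For (ii), take the polynomials $a_{j}$ of Lemma \ref{lem:telescope} and
apply the globally invertible state and input transformation
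\[
\bar{w}=w+a_{0},\qquad \bar{z}_{j}=z_{j}-a_{j},\qquad
\bar{u}_{j}=u_{j}-\delta a_{j},\qquad j=1,\ldots,m-1,
\]
which leaves $v$ unchanged. By \eqref{eq:telescope}, it takes
$\Sigma(v_{1}^{m}v_{2}-\chi)$ to $\Sigma(\rho v_{1}^{m})$, whose first
equation can be written as
\begin{equation}\label{eq:solve}
\bar{w}^{+}+\bar{z}_{m-1}
=v_{1}+\sum_{j=1}^{m-1}v_{1}^{j}\bar{z}_{j}^{+}+\rho v_{1}^{m}.
\end{equation}
Choose $\varepsilon_{0}=1/(2m^{2}(1+c_{0}))$. On $\V$, the numbers $|\rho|$
and $|\bar{u}_{j}|$ are then at most $1/(2m^{2})$. Thus the transformed
system has $\sigma\geq1/2$ on the image of $\V$. Since Algorithm \ref{alg}
does not depend on the choice of state and input coordinates, the case
$\kappa=0$ shows that the system is regular on $\V$ with $P_{l+2}=0$.
\end{proof}

\begin{rem}
The systems in (ii) have one flat output and one parameterization that are
valid for all trajectories in $\V$. Indeed, the right-hand side of
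\eqref{eq:solve} has a positive derivative with respect to $v_{1}\in(-1,1)$.
Hence $y=(\bar{w},\bar{z})$ and $y^{+}$ determine $v_{1}$ smoothly, and the
other variables follow by shifting and inverting the transformation.
\end{rem}

\subsection{The Number of Evaluations}

From now on, a tilde marks the objects that belong to a second system
$\tilde{f}$. Iterating Lemma \ref{lem:fibre} produces a tree of predecessors
on which the two systems can be compared.

\begin{lem}\label{lem:tree}
Let $f$ be regular, and let $\V$ be a connected open neighborhood of the
origin. Put $N_{1}=1$ and $N_{k+1}=1+(e_{k}+1)N_{k}$. For each $k$, every
point $p$ sufficiently close to the origin lies in a set $S\subset\V$ of at
most $N_{k}$ points with the following property. If $\tilde{f}$ is regular
on $\V$ and agrees with $f$ to order one on $S$, then
$Q_{k}(p)\subset\tilde{Q}_{k}(p)$.
\end{lem}

\begin{proof}
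Let $f$ be regular on $\W_{1}\subset\V$, and put
$\W_{k+1}=\{(x,u)\in\W_{1}:x\in f(\W_{k})\}$. These sets are open
neighborhoods of the origin, since $f$ is a submersion. We prove the claim
for $p\in\W_{k}$. For $k=1$, the set $S=\{p\}$ works by
\eqref{eq:pointwise}.

Let $p=(x,u)\in\W_{k+1}$. Choose $p_{0},\ldots,p_{e_{k}}\in\W_{k}$ by Lemma
\ref{lem:fibre} with $\theta=x$, and let $S$ consist of $p$ and the sets
already constructed for the $p_{i}$. As $\tilde{f}(p_{i})=f(p_{i})=x$, we get
\[
P_{k+1}(x)=\sum_{i}Q_{k}(p_{i})\subset\sum_{i}\tilde{Q}_{k}(p_{i})
\subset\tilde{P}_{k+1}(x).
\]
The Jacobian matrices agree at $p$, so \eqref{eq:pointwise} gives
$Q_{k+1}(p)\subset\tilde{Q}_{k+1}(p)$.
\end{proof}

The next theorem is our main result. For $s=1$, its two bounds differ only
by the factor six.

\begin{thm}\label{thm:points}
Let $n>m\geq2$.
\begin{enumerate}
\item Let $\V$ be a cube as in Proposition \ref{prop:family}, let $s\geq1$,
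and let $S\subset\V$ have fewer than $2^{1-s}m^{n-m}$ points. Then some
polynomial system that is forward-flat on $\V$ agrees to order $s$ on $S$
with the regular system $\Sigma_{*}$, which is not forward-flat.
\item Let $f$ be regular and not forward-flat. Then every connected open
neighborhood $\V$ of the origin contains a set $S$ of at most $6m^{n-m}$
points such that no system that is forward-flat on $\V$ agrees with $f$ to
order one on $S$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Lower bound:} The integers $2^{s}|S|<2m^{l}$ are both even, so
$2^{s}|S|+1<2m^{l}$. Apply Lemma \ref{lem:interpolation} to the
$v$-components of the points of $S$, each with order $s$, and to the origin
with order $0$. For the resulting $\chi$, the system
$\Sigma(v_{1}^{m}v_{2}-\chi)$ agrees with $\Sigma_{*}$ to order $s$ on $S$.
It is forward-flat on $\V$ by Proposition \ref{prop:family}.

\emph{Upper bound:} Take $K$ from Lemma \ref{lem:count}(ii), and apply Lemma
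\ref{lem:tree} with $k=K+1$ and $p=0$. A system that is regular on $\V$ and
agrees with $f$ to order one on $S$ has $\tilde{q}_{K+1}\geq q_{K+1}>l-K$.
By Lemma \ref{lem:count}(i), it is not forward-flat.

To estimate $N_{K+1}$, put $b_{k}=m(1+1/m)^{e_{k}-m+1}$. Bernoulli's
inequality for integer exponents gives $b_{k}\geq e_{k}+1$. Moreover,
$b_{k}\geq(m+1)(1+1/m)^{-m}\geq4/3$, where the last step is an equality for
$m=2$ and follows from $(1+1/m)^{m}<3$ for $m\geq3$. With the bound on
$e_{1}+\dots+e_{K}$ we obtain
\[
N_{K+1}=\sum_{j=0}^{K}\prod_{k=j+1}^{K}(e_{k}+1)
\leq\sum_{j=0}^{K}\Bigl(\frac34\Bigr)^{j}\prod_{k=1}^{K}b_{k}
\leq4m^{K}\Bigl(1+\frac1m\Bigr)\leq6m^{l}.\qedhere
\]
\end{proof}

\begin{rem}
Consider any test that accesses a system only through its derivatives up to
order $s$ at points of $\V$, and that never rejects a system which is
forward-flat on $\V$. By (i), it cannot reject $\Sigma_{*}$ before it has
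inspected $2^{1-s}m^{n-m}$ points, even if it chooses them adaptively. This
is a bound on the information required when no a priori bound on the degree
or the derivatives of the system is given. It does not restrict procedures
that operate on a symbolic formula for $f$.
\end{rem}

\subsection{The Order of the Derivatives}

The counterpart of Lemma \ref{lem:tree} at a single point states that each
1-form added in Step 2 costs at most one order of differentiation.

\begin{lem}\label{lem:jets}
Let $f$ and $\tilde{f}$ be regular and agree to order $s$ at the origin. If
$j\geq0$ and $e_{1}+\dots+e_{k-1}+j\leq s-1$, then
\[
Q_{k}(0)\subset\tilde{Q}_{k}(0)\qquad\text{and}\qquad
Q_{k}^{(j)}(0)\subset\tilde{P}_{k+1}(0).
\]
\end{lem}

\begin{proof}
Put $t_{k}=s-(e_{1}+\dots+e_{k-1})$. Near the origin, let $C_{k}(x)$ be a
smooth matrix whose left kernel is $\tilde{P}_{k}(x)$, with $C_{1}=0$. We
show by induction, as long as $t_{k}\geq1$, that
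\begin{equation}\label{eq:contact}
\omega(x)\,C_{k}(x)=O(t_{k})\qquad\text{for all smooth sections $\omega$ of $P_{k}$}.
\end{equation}
This is clear for $k=1$. Assume it for $k$, let $\lambda$ be a smooth
section of $Q_{k}$, and put
\[
M=\bigl[\,\partial_{u}\tilde{f},\ (\partial_{x}\tilde{f})\,C_{k}\,\bigr].
\]
The Jacobian matrices of $f$ and $\tilde{f}$ differ by $O(s)$. Furthermore,
$\lambda\,\partial_{u}f=0$, and $\lambda\,\partial_{x}f$ is a smooth
combination of sections of $P_{k}$. Therefore
\begin{equation}\label{eq:lambdaM}
\lambda M=O(t_{k}).
\end{equation}
By \eqref{eq:pointwise}, the left kernel of $M$ is $\tilde{Q}_{k}$, and it
annihilates $C_{k+1}\circ\tilde{f}$. Since $M$ has constant rank, it follows
that $C_{k+1}\circ\tilde{f}=MH$ with a smooth matrix $H$. Together with
$f-\tilde{f}=O(s+1)$, this gives
\begin{equation}\label{eq:adapted}
\lambda(\theta,\xi)\,C_{k+1}(\theta)=O(t_{k})
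\end{equation}
in adapted coordinates for $f$ centered at the origin. Differentiation with
respect to $\xi$ yields
\begin{equation}\label{eq:diff}
\partial_{\xi}^{\alpha}\lambda(\theta,0)\,C_{k+1}(\theta)=O(t_{k}-|\alpha|),
\qquad|\alpha|<t_{k}.
\end{equation}
The rows $\partial_{\xi}^{\alpha}\lambda(\theta,0)$ with
$|\alpha|\leq e_{k}$ contain a basis of $P_{k+1}$ near the origin. This
proves \eqref{eq:contact} for $k+1$ if $t_{k+1}\geq1$.

Under the hypothesis of the lemma, $t_{k}\geq j+1$. Evaluating
\eqref{eq:lambdaM} at the origin gives the first inclusion, and evaluating
\eqref{eq:diff} at the origin for $|\alpha|\leq j$ gives the second.
\end{proof}

\begin{thm}\label{thm:order}
Let $n>m\geq2$ and $D=(m-1)(n-m)+2$. If two regular systems agree to order
$D$ at the origin, then both or neither are forward-flat. This fails for
order $D-1$, even for polynomial systems.
\end{thm}

\begin{proof}
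Suppose that $f$ is not forward-flat, and take $K$ from Lemma
\ref{lem:count}(ii). Since $e_{1}+\dots+e_{K}\leq D-1$, Lemma \ref{lem:jets}
with $k=K+1$ and $j=0$ gives $\tilde{q}_{K+1}\geq q_{K+1}>l-K$. Hence
$\tilde{f}$ is not forward-flat either.

For the second claim, set $\rho$ and all $\rho_{k,i}$ in \eqref{eq:chi} to
zero. Then $\chi=(v_{1}\cdots v_{l})^{m-1}v_{l}v_{l+1}$ is a monomial of
degree $D$. The two systems in Proposition \ref{prop:family} thus agree to
order $D-1$, and exactly one of them is forward-flat.
\end{proof}

For static feedback linearizability, the first nontrivial extension in
Step 2 already decides the question, and the costs do not accumulate.

\begin{prop}\label{prop:static}
Let $f$ be regular and not static feedback linearizable, and let $\V$ be a
connected open neighborhood of the origin. There is a set $S\subset\V$ of at
most $n-m+1$ points such that no static feedback linearizable system that
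is regular on $\V$ agrees with $f$ to order one on $S$. Likewise, no such
system agrees with $f$ to order two at the origin.
\end{prop}

\begin{proof}
We put the origin into $S$. Let $\tilde{f}$ be static feedback linearizable
and regular on $\V$, with the same Jacobian matrix at the origin as $f$. By
Theorem \ref{thm:known}(ii), all $\tilde{e}_{k}$ vanish. As long as
$e_{1}=\dots=e_{k-1}=0$, induction with \eqref{eq:pointwise} gives
\begin{equation}\label{eq:static}
Q_{k}(0)=\tilde{Q}_{k}(0)=\tilde{P}_{k+1}(0).
\end{equation}
If all $e_{k}$ vanished, $f$ would therefore be static feedback
linearizable. So let $k$ be the first index with $e_{k}>0$. The sequence has
not become stationary before, so $l=q_{1}>\dots>q_{k}\geq1$ and $k\leq l$.

By Lemma \ref{lem:fibre}, there is a point $p$ arbitrarily close to the
origin with $f(p)=0$ and $Q_{k}(p)\not\subset Q_{k}(0)$. Add to $S$ the at
most $N_{k}=k$ points of Lemma \ref{lem:tree}. Agreement on $S$ would imply
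$Q_{k}(p)\subset\tilde{Q}_{k}(p)\subset\tilde{P}_{k+1}(0)$, contrary to
\eqref{eq:static}. Agreement to order two at the origin would imply
$Q_{k}^{(1)}(0)\subset\tilde{P}_{k+1}(0)$ by Lemma \ref{lem:jets}. This also
contradicts \eqref{eq:static}, because $\dim(Q_{k}^{(1)})>q_{k}$.
\end{proof}

\section{Bounds for Linearizing Feedback}\label{sec:feedback}

Consider a dynamic feedback
\begin{equation}\label{eq:feedback}
\zeta^{+}=\gamma(x,\zeta,\nu),\qquad u=\beta(x,\zeta,\nu),\qquad\nu\in\R^{m},
\end{equation}
with smooth maps that vanish at the origin. Its \emph{dimension} is
$\dim(\zeta)$. It is \emph{linearizing} if a local change of the coordinates
$(x,\zeta)$ that fixes the origin turns the closed loop into $m$ shift
chains $\delta^{r_{j}}y_{j}=\nu_{j}$ with state $y_{[0,R-1]}$. In this case
\eqref{eq:param} holds and $\dim(\zeta)=\#R-n$, but $y$ need not be a
function of the variables of the original system. The feedback is
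\emph{invertible} if the linearization of the closed loop at the origin has
a nonsingular transfer matrix from $\nu$ to $u$. This excludes feedbacks
that discard inputs. It admits exogenous feedbacks as well as those
constructed in \cite{DKS} from flat outputs with backward-shifts.

An upper bound follows by counting shifts along the decompositions of
\cite{KSS}. We use the following results of that paper, which also allow
redundant inputs. If $P_{2}\neq P_{1}$, then a state and input
transformation with $P_{2}=\spn\{\dd\bar{x}_{2}\}$ produces the form
\begin{equation}\label{eq:decomp}
\bar{x}_{2}^{+}=f_{2}(\bar{x}_{2},\bar{x}_{1},\bar{u}_{2}),\qquad
\bar{x}_{1}^{+}=f_{1}(\bar{x}_{2},\bar{x}_{1},\bar{u}_{2},\bar{u}_{1}),\qquad
\rank(\partial_{\bar{u}_{1}}f_{1})=\dim(\bar{x}_{1})\geq1 .
\end{equation}
For the subsystem $f_{2}$ with input $(\bar{x}_{1},\bar{u}_{2})$, Algorithm
\ref{alg} returns $P_{2},P_{3},\ldots$ and $Q_{2},Q_{3},\ldots$. If
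$\dim(\bar{u}_{1})=\dim(\bar{x}_{1})$, then each flat output of the
subsystem is a flat output of the whole system.

\begin{lem}\label{lem:feedback}
A regular forward-flat system has an invertible linearizing feedback of
dimension at most $\sum_{k}e_{k}$.
\end{lem}

\begin{proof}
Put $m_{k}=n_{k}-q_{k}$, so that $m_{1}=\rank(\partial_{u}f)$. We show by
induction on the state dimension, now with any number of possibly redundant
inputs, that some flat output satisfies \eqref{eq:param} with
$\#R\leq\sum_{k}m_{k}$. For an empty state, take $y=u$ and $R=0$.

Otherwise, first remove the redundant inputs by an input transformation.
They become components of $y$ with $r_{j}=0$, and $m_{1}$ inputs remain. In
\eqref{eq:decomp} we then have $\dim(\bar{u}_{1})=\dim(\bar{x}_{1})$, so the
subsystem also has $m_{1}$ inputs. By induction it has a flat output with
$\#R'\leq\sum_{k\geq2}m_{k}$. The state $(\bar{x}_{1},\bar{x}_{2})$ is a
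function of $y_{[0,R']}$, and the remaining inputs are functions of $x$ and
$x^{+}$. Hence we may take $R=R'+1$ for these $m_{1}$ components, which
completes the induction. Note that
\[
\sum_{k}m_{k}=\sum_{k}(n_{k}-n_{k+1}+e_{k})=n+\sum_{k}e_{k}.
\]

The feedback is now obtained in the standard way \cite{DKS}. Normalize $y$
to vanish at the origin, and complete the submersion $F_{x}$ by $\#R-n$
functions $\zeta$ to a local diffeomorphism in the variables $y_{[0,R-1]}$.
With $\nu_{j}=\delta^{r_{j}}y_{j}$, the expressions for $\zeta^{+}$ and $u$
take the form \eqref{eq:feedback}. The linearization of
$y=\varphi(x,u,\ldots,u_{[q]})$, together with that of \eqref{eq:sys},
provides a left inverse of the transfer matrix from $\nu$ to $u$.
\end{proof}

\begin{thm}\label{thm:feedback}
Let $n>m\geq2$. Every regular forward-flat system has an invertible
linearizing feedback of dimension at most $(m-1)(n-m)$. The system
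\begin{equation}\label{eq:quadratic}
w^{+}=w+v_{1}+\sum_{j=1}^{m-1}z_{j}u_{j},\qquad
z_{j}^{+}=u_{j},\qquad v_{k}^{+}=v_{k+1},
\end{equation}
with the same variables as in \eqref{eq:family}, is regular and
forward-flat, and each of its invertible linearizing feedbacks has dimension
at least $(m-1)(n-m)$.
\end{thm}

\begin{proof}
The upper bound follows from Lemmas \ref{lem:count}(i) and
\ref{lem:feedback}. For \eqref{eq:quadratic}, use $\xi=(z,v_{1})$ and
\[
\omega=\dd w^{+}-\sum_{j}z_{j}\,\dd z_{j}^{+}
=\dd w+\dd v_{1}+\sum_{j}u_{j}\,\dd z_{j}.
\]
As in Proposition \ref{prop:family}, we get \eqref{eq:Pk} and \eqref{eq:Qk}
for $k\leq l$, where now the first derivatives of $\omega$ add all the
$\dd z_{j}^{+}$. Then $P_{l+1}=\spn\{\dd w,\dd z\}$ and $Q_{l+1}=0$, so the
system is regular and forward-flat.

Consider an invertible linearizing feedback. We claim that every chain has
length $r_{i}\geq l+1$, which gives
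$\dim(\zeta)\geq m(l+1)-n=(m-1)l$. Suppose that $r_{i}\leq l$ for some $i$.
Set all other components of $y$ to zero, and let $y_{i}(t)=\eta(t)$ be a
small real sequence on $\mathbb{Z}$ with finite support. By
\eqref{eq:param}, this defines a trajectory of \eqref{eq:quadratic} with
finite support, whose state at time $t$ is a fixed smooth function of
$\eta(t),\ldots,\eta(t+l-1)$. This applies both to $v_{1}(t)$ and to
$v_{l}(t-l+1)$, which are equal. Hence $v_{1}(t)=V(\eta(t))$ for a smooth
function $V$ with $V(0)=0$.

Summing the first equation of \eqref{eq:quadratic} over all $t$ eliminates
$w$ and leaves
\begin{equation}\label{eq:sum}
\sum_{t}V(\eta(t))+\sum_{t}z(t)^{\top}z(t+1)=0 .
\end{equation}
The terms of first order in $\eta$ give $V'(0)=0$. Write the linear part of
$z(t)$ as $\sum_{a}Z_{a}\,\eta(t+a)$ with $Z_{a}\in\R^{m-1}$, and put
$Z(\tau)=\sum_{a}Z_{a}\mathrm{e}^{\mathrm{i}a\tau}$. Let $\hat{\eta}$ be
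the Fourier transform of $\eta$. By Parseval's identity, the terms of second
order in \eqref{eq:sum} give
\[
\int_{-\pi}^{\pi}\Bigl(\tfrac12V''(0)+\|Z(\tau)\|^{2}\cos\tau\Bigr)
|\hat{\eta}(\tau)|^{2}\,\dd\tau=0 .
\]
The bracket is a real even trigonometric polynomial, so the left-hand side
is a quadratic form in $\eta$ whose symmetric matrix consists of the Fourier
coefficients of the bracket. As the form vanishes for all $\eta$, the
bracket is identically zero. Setting $\tau=\pi/2$ yields $V''(0)=0$, and
then $Z=0$.

Thus the inputs $u_{j}(t)=z_{j}(t+1)$ and $v_{l+1}(t)=v_{1}(t+l)$ have no
terms of first order in $\eta$. The $i$-th column of the transfer matrix is
zero, which contradicts invertibility.
\end{proof}

\begin{rem}
The lower bound cannot be read off the codistributions $P_{k}$. Deleting the
summand $w$ in \eqref{eq:quadratic} leaves them unchanged. However, the
extension $\zeta^{+}=z$ of dimension $m-1$ then linearizes the system, with
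$y=(\zeta,\,w-\zeta^{\top}z)$.
\end{rem}

\section{Example}\label{sec:example}

For $n=5$ and $m=2$, the two systems in the proof of Theorem
\ref{thm:order} are
\[
w^{+}=v_{1}-z+v_{1}u+v_{1}^{2}v_{2}-c\,v_{1}v_{2}v_{3}^{2}v_{4},\qquad
z^{+}=u,\qquad v_{k}^{+}=v_{k+1},\quad k=1,2,3,
\]
with inputs $(u,v_{4})$ and $c\in\{0,1\}$. For $c=0$, the dimensions $n_{k}$
are $5,4,3,3,\ldots$, and the system is not forward-flat. For $c=1$ they are
$5,4,3,2,0$, and
\[
y_{1}=w,\qquad y_{2}=z-v_{1}^{2}v_{2}-v_{1}v_{2}^{2}v_{3}
\]
is a flat output. Indeed, substitution gives
$y_{1}^{+}+y_{2}=v_{1}(1+y_{2}^{+})$, which determines $v_{1}$ and then all
other variables. The two systems differ only by a term of degree five.

For $n=12$ and $m=4$, refuting the forward-flatness of $\Sigma_{*}$ from
values and Jacobian matrices requires at least $4^{8}=65536$ points, and
refuting it at the equilibrium requires derivatives of order $26$. For
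static feedback linearizability, nine points or derivatives of order two
suffice.

\section{Conclusion}

The 1-forms added in Step 2 of the dual test account for three worst-case
costs of forward-flatness. For regular systems with $n>m\geq2$, a refutation
from values and Jacobian matrices needs $m^{n-m}$ points up to a factor of
six. A decision at the equilibrium needs derivatives of order exactly
$(m-1)(n-m)+2$, and an invertible linearizing feedback needs dimension
exactly $(m-1)(n-m)$. The upper bounds are obtained from the sequence of
\cite{KSS}, while the lower bounds do not depend on the method. In these
three respects, the approach of \cite{KSS} therefore leaves room for at most
a constant factor in the number of points. We have not determined the best
constant, nor how the number of points changes when a priori bounds on the
derivatives of the system are available.

\end{document}
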